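# Superfluous Components Double the Variance of the Normal Mixture QMLE for Double Autoregressive Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The normal mixture quasi-maximum likelihood estimator (NM-QMLE) of a DAR($p$) model needs a floor on the component standard deviations. This paper asks what it costs to fit too many components when that floor is small. Let the innovation be a $K_0$-component normal mixture, let the floor be $n^{-\gamma}$, and fit any fixed $K>K_0$. If $\gamma<1/2$, the estimator of the dynamic parameters is efficient. If $1/2<\gamma<1$, it remains asymptotically normal, but its covariance matrix is exactly twice the efficient one: the maximizer behaves like one random draw from the posterior distribution. We also find the exact growth rate of the overfitted likelihood. It follows that BIC is consistent for $\gamma<\frac12+\frac1{2p+1}$ and selects exactly one component too many above this threshold. For symmetric innovations, ICL does not overestimate the order for any $\gamma<1$.

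*Keywords:* Normal mixture, Spurious maximizer, Variance floor, Order selection, Quasi-maximum likelihood estimation

## 1 Introduction

In the double autoregressive (DAR) model, past observations drive both the conditional mean and the conditional variance. Ling (2007) developed its Gaussian likelihood theory. To allow for skewness and heavy tails, Lee and Lee (2009) used a normal mixture as the working density of a GARCH model, and Chen, Shi and Wang (2025) carried this estimator over to DAR($p$). They also compared rules for choosing the number $K$ of components. With true mixture innovations, BIC chose too many components in 27–35% of their runs, and ICL in 17–27%. Their limit theory needs an identified mixture parameter, so it does not cover these fits.

A normal mixture likelihood is unbounded (Day, 1969), and the component variances must be constrained (Hathaway, 1985). For consistency, the floor may be as small as $\exp(-n^a)$ with $a<1$ (Tanaka and Takemura, 2006). For the likelihood ratio its size matters, as Feng and McCulloch (1994) observed in simulations. The consistency theorems for BIC and its variants in Keribin (2000), Gassiat and van Handel (2013) and Nguyen and Nguyen (2025) keep the variances away from zero. Divergent likelihood ratios are known in other unidentified models, at rate $\log\log n$ for an unbounded component mean (Liu and Shao, 2004) and $\log n$ for neural networks (Fukumizu, 2003).

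The NM-QMLE has a further feature: the mixture is fitted to residuals, which move with the DAR parameters. A spare component can become a narrow spike, and the optimizer can then adjust the DAR parameters to gather residuals under it. We ask what this does to the estimate of those parameters. We know of no earlier answer.

This paper makes two contributions. First, we obtain the limit distribution of the overfitted estimator. When the floor exponent passes $1/2$, the covariance matrix jumps from the efficiency bound to twice that bound. The factor two does not depend on the floor exponent, the autoregressive order, the true mixture or the number of spare components. Second, we obtain the overfitted likelihood up to $O_P(\log\log n)$. This gives a sharp threshold for BIC, and a range of floors in which BIC overestimates the order and ICL does not.

Two known ideas are central to the proofs. Maximizing a log density perturbed by Gumbel noise produces a sample from that density (see Maddison, Tarlow and Minka, 2014), and we show that the spare components generate such noise. The passage to Gaussian variables adapts the smooth-maximum method of Chernozhukov, Chetverikov and Kato (2013) to martingales.

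## 2 Methodology

### 2.1 Model Setup

Let $Y_t=(y_{t-1},\dots,y_{t-p})^T$, and take squares of vectors coordinatewise. The DAR($p$) model is
$$y_t=\phi^TY_t+\eta_t\sqrt{\omega+\alpha^TY_t^2},$$
where the $\eta_t$ are i.i.d. with mean zero and variance one. Put $\beta=\alpha/\omega$ and $x_t=\sqrt\omega\,\eta_t$. Then
$$y_t=\phi^TY_t+v_t(\beta)x_t,\qquad v_t(\beta)=(1+\beta^TY_t^2)^{1/2}.$$
The dynamic parameter is $\theta=(\phi,\beta)\in\Theta$, of dimension $d=2p$ and with true value $\theta_0$. The density of $x_t$ is $f_0$, and $\omega$ is its variance.

### 2.2 Normal Mixture Quasi-Maximum Likelihood Estimation

Write $N(x;\mu,\sigma)$ for the normal density with standard deviation $\sigma$, and fix $M>0$. Let $\mathcal M_K(a)$ consist of the mixtures $\sum_{k\le K}w_kN(\cdot;\mu_k,\sigma_k)$ with $|\mu_k|\le M$ and $a\le\sigma_k\le M$. With $x_t(\theta)=(y_t-\phi^TY_t)/v_t(\beta)$, the log-likelihood, centred at the truth, is
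$$\ell_n(\theta,f)=\sum_{t=1}^n\log\frac{f(x_t(\theta))/v_t(\beta)}{f_0(x_t)/v_t(\beta_0)}.$$
The NM-QMLE $(\hat\theta_K,\hat f_K)$ is any measurable global maximizer over $\theta\in\Theta$ and mean-zero $f\in\mathcal M_K(n^{-\gamma})$. The maximum is denoted by $\hat\ell_K$. This is the estimator of Chen, Shi and Wang (2025) with an explicit parameter set, whose bounds refer to the components of $x_t$.

## 3 Determining the number of components in NM-QMLE

Let $\hat\tau_{tk}$ be the fitted posterior probability that the residual $x_t(\hat\theta_K)$ belongs to component $k$. The two criteria, the second due to Biernacki, Celeux and Govaert (2000), are
$$\mathrm{BIC}(K)=-2\hat\ell_K+(2p+3K-2)\log n,\qquad \mathrm{ICL}(K)=\mathrm{BIC}(K)+2\,\mathrm{En}_K,$$
where $\mathrm{En}_K=-\sum_{t,k}\hat\tau_{tk}\log\hat\tau_{tk}$. Both are minimized over $1\le K\le K_{\max}$, with $K_{\max}$ fixed and larger than the true order.

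An informal count suggests what $r$ spare components gain. A spike of width $n^{-\gamma}$ has about $n^\gamma$ distinct positions. Moving $\theta$ by more than $n^{-\gamma}$ changes which residuals lie under it, while moves of order $n^{-1/2}$ cost only $O(1)$ in log-likelihood. The optimizer therefore searches about $n^{\kappa_r}$ configurations, where
$$\kappa_r=r\gamma+2p\,(\gamma-\tfrac12)_+ .$$
Theorem 1 shows that the gain is the logarithm of this number.

## 4 Asymptotic properties of NM-QMLE

**Assumption A1.** $\Theta\subset\mathbb R^p\times(0,\infty)^p$ is compact, $\theta_0$ is an interior point, and $0<\gamma<1$.

**Assumption A2.** $\{y_t\}$ is strictly stationary and geometrically strongly mixing, $\mathbb Ey_t^2<\infty$, and $x_t$ is independent of the past.

**Assumption A3.** $f_0$ is a mean-zero mixture of $K_0\ge1$ distinct normal densities, with positive weights, $|\mu_k|<M$ and $0<\sigma_k<M$.

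Let $V$ be the $\theta$-block of the inverse Fisher information of the $K_0$-component model.

**Theorem 1.** *Under A1–A3, $\hat\ell_{K_0}=O_P(1)$ and $\sqrt n(\hat\theta_{K_0}-\theta_0)\xrightarrow{d}N(0,V)$. For every fixed $r\ge1$,*
$$\hat\ell_{K_0+r}=\kappa_r\log n+O_P(\log\log n).$$
*If $\theta$ is held at $\theta_0$, the same expansion holds with $r\gamma$ in place of $\kappa_r$.*

**Theorem 2.** *Under A1–A3, fix $K>K_0$.*

*(a) If $\gamma<1/2$, then $\sqrt n(\hat\theta_K-\hat\theta_{K_0})\xrightarrow{P}0$.*

*(b) If $\gamma>1/2$, then $\sqrt n(\hat\theta_{K_0}-\theta_0)$ and $\sqrt n(\hat\theta_K-\hat\theta_{K_0})$ converge jointly to two independent $N(0,V)$ vectors. In particular,*
$$\sqrt n(\hat\theta_K-\theta_0)\xrightarrow{d}N(0,2V).$$

**Theorem 3.** *Under A1–A3, the following hold with probability tending to one.*

*(a) Let $\gamma^*=\frac12+\frac1{2p+1}$. BIC selects $K_0$ if $\gamma<\gamma^*$, and $K_0+1$ if $\gamma>\gamma^*$.*

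*(b) If $f_0$ is symmetric, ICL selects at most $K_0$ components.*

**Remark 1.** Suppose $\gamma>1/2$. With Gaussian innovations, the choice $K=2$ has efficiency $1/2$ relative to the Gaussian QMLE of $\theta$. For any $K>K_0$, a nominal 95% interval based on $V$ has limiting coverage $2\Phi(1.96/\sqrt2)-1\approx83\%$. By Theorem 1, likelihood ratio regions for $\theta$ with $\chi^2$ critical values have limiting coverage zero.

**Remark 2.** The threshold $\gamma^*$ is $5/6$ for DAR(1) and $7/10$ for DAR(2). The order selection experiment of Chen, Shi and Wang has $p=2$, $n=1000$ and symmetric innovations, and there $n^{-\gamma^*}\approx0.008$. Theorem 3 agrees with their ranking of BIC and ICL. They do not report a floor, so it is only a possible explanation of their figures. Part (b) does not exclude underestimation, to which ICL is prone when components overlap (Baudry, 2015).

**Remark 3.** The results concern the global maximizer, which a local search may miss, and innovations that are finite normal mixtures. We do not treat $\gamma\ge1$, the case $\gamma=1/2$ of Theorem 2, or the case $\gamma=\gamma^*$ of Theorem 3(a).

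## 5 Conclusion

The variance floor of the NM-QMLE has a first-order statistical effect. With a floor $n^{-\gamma}$ and $\gamma<1/2$, spare components cost nothing asymptotically, and BIC is consistent for every autoregressive order. With $1/2<\gamma<1$, a single spare component costs as much as discarding half of the sample.

## Appendix A. Lemmas

Put $L=\log n$, $s=n^{-\gamma}$ and $R=e^{\sqrt L}$. Constants $c,C>0$ may change from line to line, and $A\lesssim B$ means $A\le L^CB$. Bounds involving the sample hold with probability tending to one, uniformly in the parameters. We write $\mathbb E_{t-1}$ for expectation given the past, and $H^2(f,g)=1-\int\sqrt{fg}$.

The vector $z_t=Y_t/v_t(\beta_0)$ is bounded, has a density, and is independent of $x_t$. We have $x_t(\theta)=(x_t-a_t)/b_t$, where
$$a_t=(\phi-\phi_0)^Tz_t,\qquad b_t^2=1+(\beta-\beta_0)^Tz_t^2 .$$
Let $q_t(x)=b_t^{-1}f((x-a_t)/b_t)$ and $\rho_t=q_t/f_0-1$. Averaging with the true density, as in van de Geer (2000), gives
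$$\ell_n=\sum_t\log\{1+\rho_t(x_t)\}\le2\bar\ell_n,\qquad\bar\ell_n=\sum_t\log\{1+\rho_t(x_t)/2\}.$$
All the $x_t$ lie in $\mathcal X=\{f_0\ge1/(nL)\}\subset[-C\sqrt L,C\sqrt L]$.

For martingale differences bounded by $B$, with total conditional variance at most $B^2$, Freedman's (1975) inequality gives $P(|\sum\xi_t|>xB)\le2e^{-x^2/(2+2x)}$. Suppose the $\xi_t$ are $n^C$-Lipschitz in an index of fixed dimension and norm at most $n^C$. If $|\xi_t|\le B$ and $\mathbb E_{t-1}\xi_t^2\le B^2/n$, with $1/n\le B\le n$, a net of polynomial size yields
$$\sup\Big|\sum_t\xi_t\Big|\lesssim B,\qquad\sup\Big|\sum_t(\xi_t^2-\mathbb E_{t-1}\xi_t^2)\Big|\lesssim B^2.\tag{A.1}$$

**The regular model.** Finite normal mixtures are identifiable, even with point masses allowed. The functions $x^jN(x;\mu_k,\sigma_k)$, $j\le2$, of distinct components are linearly independent. By compactness, mixtures with fewer than $K_0$ components stay away from $f_0$ in $L^1$. Likewise, a $K_0$-component mixture at small $L^1$ distance $\delta$ from $f_0$ has, after relabelling, parameters within $C\delta$ of the true ones.

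Parametrize the mean-zero $K_0$-component mixtures near $f_0$ as $f_\zeta$. Put $h=(h_1,h_2)=\sqrt n(\theta-\theta_0)$ and $u=(h,\sqrt n(\zeta-\zeta_0))$. With $\psi=f_0'/f_0$, the score in direction $h$ is
$$-\psi(x_t)h_1^Tz_t-\tfrac12\{1+x_t\psi(x_t)\}h_2^Tz_t^2 .$$
It is a function of $x_t$ alone only if $h=0$, so the information $\mathcal I$ is nonsingular. The derivatives of the log-likelihood terms are bounded by polynomials in $|x_t|$. By mixing, the average Hessian at the truth is $-\mathcal I+O_P(n^{-1/2})$. Hence, for $|u|\lesssim1$,
$$\ell_n(\theta,f_\zeta)=u^T\Delta_n-\tfrac12u^T\mathcal Iu+o(1),\qquad\Delta_n\xrightarrow{d}N(0,\mathcal I).\tag{A.2}$$
Let $\tilde h$ be the $\theta$-block of $\mathcal I^{-1}\Delta_n$, and let $Q_g(h)=\frac12(h-g)^TV^{-1}(h-g)$. Maximizing the quadratic over $\zeta$ leaves $\frac12\Delta_n^T\mathcal I^{-1}\Delta_n-Q_{\tilde h}(h)$.

**Lemma 1.** *On $\Theta\times\mathcal M_K(s)$,*
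$$\ell_n(\theta,f)\le CL-cn\{|\theta-\theta_0|^2+H^2(f,f_0)\}.$$
*Thus $\ell_n<0$ outside $\mathcal N=\{|\theta-\theta_0|+H(f,f_0)\le L/\sqrt n\}$.*

**Proof.** Put $H_t=H(q_t,f_0)$. Since $H^2((q_t+f_0)/2,f_0)\ge H_t^2/16$, the variable $\exp(\bar\ell_n/2+\sum H_t^2/16)$ has mean at most one. When all $x_t\in\mathcal X$, its logarithm is Hölder continuous in the parameters with constant $n^C$. A union bound over a net of polynomial size gives $\ell_n\le CL-\sum H_t^2/4$.

Next, $H_t=H(f,g_t)$ with $g_t(x)=b_tf_0(a_t+b_tx)$. The pairs $(a_t,b_t)$ lie in a compact subset of $\mathbb R\times(0,\infty)$. On that set the Hellinger distance of this location-scale family is equivalent to the Euclidean distance. If $t_0$ minimizes $H_t$, then $H(g_t,g_{t_0})\le2H_t$, and so
$$\sum_tH_t^2\ge c\sum_t\{(a_t-a_{t_0})^2+(b_t^2-b_{t_0}^2)^2\}\ge cn|\theta-\theta_0|^2 .$$
The last step holds because the sample covariance matrices of $z_t$ and $z_t^2$ have positive definite limits. Finally, $H(f,f_0)\le H_{t_0}+C|\theta-\theta_0|$. ∎

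**Lemma 2.** *Let $D(x)=\sum_{j\le k}c_je^{A_jx+B_jx^2}$ be real and not identically zero. Then $D$ has at most $C_k$ real zeros. If all $|A_j|,|B_j|\le1$, then*
$$\sup_{[0,1]}(|D|+|D'|)\le C_k\int_0^1|D|.$$

**Proof.** For the zeros, allow polynomial coefficients of bounded degree. Divide by one exponential, differentiate until its term disappears, and apply Rolle's theorem and induction.

For the inequality we use a Noetherian argument of the kind found in Françoise and Yomdin (1997). There are polynomials $P_i$ with
$$D^{(i)}(x)=\sum_jc_jP_i(A_j+2B_jx,B_j)e^{A_jx+B_jx^2}.$$
By Hilbert's basis theorem, one of the vectors $(P_i(A_j,B_j))_{j\le k}$ is a polynomial combination of its predecessors. So $D$ solves a monic linear differential equation of fixed order, with coefficients polynomial in $(x,A,B)$. Normalize the initial data of a solution to have norm one. Both sides of the inequality are then continuous on a compact set, and the integral never vanishes. ∎

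**Lemma 3.** *For fixed $K$ and $m\ge1$, $\ell_n\le C\log L$ on $\Theta\times\mathcal M_K(L^{-m})$.*

**Proof.** We may work in $\mathcal N$. Put $D=f-f_0$ and $\delta=L^{-2m-2}$. After rescaling, Lemma 2 applies on every interval $J\subset[-L,L]$ of length $\delta$:
$$\sup_J(|D|+\delta|D'|)\le C\delta^{-1}\int_J|D|.\tag{A.3}$$
On $J$, $f_0$ varies by a bounded factor, so Cauchy–Schwarz gives $\int_J|D|\lesssim1/n+\sqrt{f_0/n}$. Hence $D\sqrt{n/f_0}$ and its derivative are $\lesssim1$ on the interval $\{f_0\ge1/(2nL)\}$.

By Lemma 2, two such functions cross boundedly often, so their subgraphs form a VC class of bounded index. Let $\varepsilon$ be a negative power of $L$. Record the position of each graph relative to a fine planar grid of $(L/\varepsilon)^C$ points. Sauer's lemma bounds the number of patterns by $(L/\varepsilon)^C$, which gives a uniform $\varepsilon$-net of that size. Combine it with an $\varepsilon/\sqrt n$-net for $\theta$. Each $(\theta,f)$ then has a net point, marked by a star, such that on $\mathcal X$
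$$|\rho_t|+|\rho_t^*|\lesssim(nf_0)^{-1/2},\qquad|\rho_t-\rho_t^*|\lesssim\varepsilon(nf_0)^{-1/2}.$$

Apply (A.1) to the centred versions of $\{\log(1+\rho_t/2)-\log(1+\rho_t^*/2)\}1_{\mathcal X}$, evaluated at $x_t$. For their conditional means, note that $\log(1+\rho/2)-\rho/2$ has derivative at most $|\rho|/2$ in absolute value. For small enough $\varepsilon$ we obtain
$$\bar\ell_n-\bar\ell_n^*=\tfrac12\sum_t\int_{\mathcal X}(q_t-q_t^*)+o(1)\le\tfrac12\sum_t\int_{\mathcal X^c}q_t^*+o(1).$$
Each factor $\{1+\rho_t^*(x_t)/2\}1_{\mathcal X}(x_t)\exp(\frac12\int_{\mathcal X^c}q_t^*)$ has conditional mean at most one. Markov's inequality for their product, with a union bound over the net, gives $\bar\ell_n\le C\log L$. ∎

**Spikes.** For $|h|\le L$, $|\mu|\le M$ and $s\le\sigma\le1/L$, define
$$U_t=\frac{N(x_t;a_t+b_t\mu,b_t\sigma)}{f_0(x_t)},\qquad\xi_t=\Big(\frac{2\sqrt\pi f_0(\mu)\sigma}{n}\Big)^{1/2}(U_t-1),\qquad Z(h,\mu,\sigma)=\sum_t\xi_t .$$
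Then $\mathbb E_{t-1}\xi_t=0$, $|\xi_t|\le C(n\sigma)^{-1/2}$ and $\mathbb E_{t-1}\xi_t^2\le C/n$. The same holds after applying $\sigma\partial_\mu$, $\sigma\partial_\sigma$ or $s\partial_\theta$. By (A.1), $Z$ and these derivatives of $Z$ are $\lesssim1$, and $\sum_tU_t=n(1+o(1))$.

For spikes $(w_i,\mu_i,\sigma_i)$, $i\le j$, put $w=\sum w_i$ and
$$w_i=\lambda_i\Big(\frac{2\sqrt\pi f_0(\mu_i)\sigma_i}{n}\Big)^{1/2},\qquad S_n=\sum_t\log\Big(1+\sum_i\lambda_i\xi_{ti}\Big).$$
For fixed parameters, $\mathbb Ee^{S_n}=1$. Let $I=[-M-1,M+1]$.

**Lemma 4.** *For each $m\ge1$ there is $m'>m$ with the following property. Let $(\theta,f)\in\mathcal N$, where*
$$f=(1-w)f_1+\sum_{i\le j}w_iN(\cdot;\mu_i,\sigma_i),\qquad f_1\in\mathcal M_{K-j}(L^{-m}),\quad\sigma_i\le L^{-m'}.$$
*Then $j\le K-K_0$, and*
$$\lambda_i\lesssim1,\qquad\sup_I|f_1-f_0|+\|f_1-f_0\|_1\lesssim n^{-1/2},\tag{A.4}$$
$$\ell_n(\theta,f)=\ell_n(\theta,f_1)+S_n+o(1).\tag{A.5}$$
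*If all $\sigma_i\le sR$, then (A.5) needs only (A.4) and $|h|\le L$, in place of membership in $\mathcal N$.*

**Proof.** The powers of $L$ hidden in $\lesssim$ below do not depend on $m'$. Put $D=(1-w)f_1-f_0$. Outside $\bigcup_i\{|x-\mu_i|\le L\sigma_i\}$, the spikes are below $n^{-10}$. Thus
$$\int_I|D|\le CL/\sqrt n+2KL^{1-m'}\sup_I|D|.$$
For $m'\ge2m+4$, inequality (A.3), applied to this $D$, gives $\sup_I|D|\lesssim n^{-1/2}$.

On $|x-\mu_i|\le\sigma_i$ we have $f-f_0\ge A:=cw_i/\sigma_i-\sup_I|D|$. If $A>0$, the Hellinger bound gives $\sigma_i\min(A,A^2)\le CL^2/n$. Since $\gamma<1$, this forces $A\lesssim(n\sigma_i)^{-1/2}$. In either case $w_i\lesssim\sqrt{\sigma_i/n}$, and (A.4) follows. In particular, $f_1$ has at least $K_0$ components.

For every $t$,
$$\frac{N(x_t(\theta);\mu_i,\sigma_i)}{f_1(x_t(\theta))}=U_{ti}\{1+O(L^Cn^{-1/2})\}+O(n^{-10}).\tag{A.6}$$
When $x_t(\theta)\in I$, this follows from (A.4). Otherwise the numerator is at most $\exp(-L^{2m'}/3)$, the denominator is at least $\exp(-CL^{2m+1})$, and $U_{ti}$ is also negligible. The error in (A.5) is therefore $\lesssim\sqrt n\,w+n^{-9}\lesssim\max_i\sqrt{\sigma_i}$. This tends to zero if $m'$ is large, or if all $\sigma_i\le sR$. ∎

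**Lemma 5.** *Let $j\ge1$ and $0\le\lambda_i\lesssim1$. Then $|\partial_\theta S_n|\lesssim1/s$ and $S_n\le\kappa_jL+C\log L$. If $h=0$, then $\kappa_j$ may be replaced by $j\gamma$. The bound on $S_n$ improves by $\sqrt L$ for configurations that violate*
$$\sigma_i\le sR,\qquad|\mu_i|\ge1/R,\qquad|\mu_i-\mu_k|\ge1/R\quad(i\ne k).\tag{A.7}$$

**Proof.** Put $X_t=\sum_i\lambda_i\xi_{ti}$, which is uniformly $o(1)$. Let $\partial$ be one of $\partial_{\lambda_i}$, $\sigma_i\partial_{\mu_i}$, $\sigma_i\partial_{\sigma_i}$, $s\partial_\theta$. By (A.1),
$$|\partial S_n|\le\Big|\sum_t\partial X_t\Big|+2\sum_t|X_t\,\partial X_t|\lesssim1 .$$
So $S_n$ is determined up to $o(1)$ by a net with mesh $L^{-C}$ in $\lambda_i$ and $\log\sigma_i$, mesh $\sigma_iL^{-C}$ in $\mu_i$, and mesh $sL^{-C}$ in $\theta$. The size of this net is
$$\lesssim s^{-j}\max\{1,(\sqrt ns)^{-d}\}=n^{\kappa_j}.$$
It is $\lesssim s^{-j}$ if $h=0$. Configurations violating (A.7) need only $\lesssim n^{\kappa_j}/R$ points. Now use $P(S_n>x)\le e^{-x}$ at each point. ∎

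For two indices $(h,\mu,\sigma)$ and $(h',\mu',\sigma')$, define
$$m_t=\mu+\frac{h_1^Tz_t+\mu h_2^Tz_t^2/2}{\sqrt n},\qquad\Psi_t=\Big(\frac{2\sigma\sigma'}{\sigma^2+\sigma'^2}\Big)^{1/2}\exp\Big\{-\frac{(m_t-m_t')^2}{2(\sigma^2+\sigma'^2)}\Big\}.$$
Call $(\theta,f)$ a *candidate* if
$$f=(1-w)f_\zeta(\cdot-\delta)+\sum_{i\le r}w_iN(\cdot;\mu_i,\sigma_i),$$
where $\delta=O(w)$ makes the mean zero, and where $|h|\le L$, $|u|\lesssim1$, $\lambda_i\lesssim1$, $\sigma_i\le sR$ and $|\mu_i-\mu_k|\ge sR^3$ for $i\neq k$. Candidates are feasible for $K=K_0+r$.

**Lemma 6.** *Let $\sigma,\sigma'\le sR$.*

*(a) $n\mathbb E_{t-1}\xi_t\xi_t'=\Psi_t+O(n^{-c})$. The conditional covariance of $\sqrt n\,\xi_t$ with the score of the regular model is $O(n^{-c})$.*

*(b) For $\mu\ne0$,*
$$\mathbb E\Psi_t\le C\Big\{\frac{L\max(\sigma,\sigma')}{|\mu|\,(|\mu-\mu'|+|h-h'|/\sqrt n)}\Big\}^c+\frac1n .$$

*(c) For candidates, $\ell_n=u^T\Delta_n-\frac12u^T\mathcal Iu+S_n+o(1)$, and*
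$$S_n=\sum_i\{\lambda_iZ(h,\mu_i,\sigma_i)-\lambda_i^2/2\}+o(1).$$

**Proof.** (a) We have $a_t+b_t\mu=m_t+O(L^2/n)$ and $L^2/(ns)\le n^{-c}$. So $\sqrt{nf_0}\,\xi_t$, as a function of $x_t$, is within $n^{-c}$ in $L^2(dx)$ of the unit vector $(2\sqrt\pi\sigma)^{1/2}N(\cdot;m_t,\sigma)$. These unit vectors have inner products $\Psi_t$. Their $L^1$ norms are $O(\sqrt\sigma)$, and $\sqrt{f_0}$ times the regular score is bounded.

(b) The difference $m_t-m_t'$ is a quadratic polynomial in $z_t$. Its coefficient vector has norm at least $c|\mu|(|\mu-\mu'|+|h-h'|/\sqrt n)$. For a quadratic polynomial with coefficient norm one, the part of a fixed ball on which its modulus is at most $\varepsilon$ has volume at most $C\sqrt\varepsilon$.

The density of $Y_t$ is bounded, and $Y_t\mapsto z_t$ is injective with Jacobian $v_t(\beta_0)^{-p-2}$. Splitting at $|Y_t|=A$ bounds the probability of that sublevel set by $CA^{p+2}\sqrt\varepsilon+CA^{-2}$. For a suitable $A$ this is at most $C\varepsilon^c$. Finally, $\Psi_t\le1/n$ unless $|m_t-m_t'|\le L\max(\sigma,\sigma')$.

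(c) The translation by $\delta$ changes $\ell_n(\theta,f_\zeta)$ by $\lesssim\sqrt n\,w=O(n^{-c})$. The first formula now follows from (A.5) and (A.2). By (a) and (A.1),
$$\sum_t\Big(\sum_i\lambda_i\xi_{ti}\Big)^2=\sum_i\lambda_i^2+o(1).$$
Here the first bound of (A.1) is applied to the centred squares, with $B\lesssim(ns)^{-1/2}$. The cubic remainder of the logarithm is also $\lesssim(ns)^{-1/2}$. ∎

**Lemma 7.** *Let $X=\sum_tX_t$ be a sum of martingale differences of dimension at most $n^C$. Suppose that $|X_t|_\infty\le n^{-c}$ and that $\Sigma_t=n\mathbb E_{t-1}X_tX_t^T$ has uniformly bounded entries. Let $G\sim N(0,\Sigma)$. Suppose that on every block of between $\sqrt n$ and $2\sqrt n$ consecutive times, the average of $\Sigma_t$ is within $CL^{-4}$ of $\Sigma$ in expected maximum norm. Then, uniformly in the vector $y$,*
$$P(G\le y-1/L)-o(1)\le P(X\le y)\le P(G\le y+1/L)+o(1).$$

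**Proof.** Let $F(x)=\chi\big(LA^{-1}\log\sum_je^{A(x_j-y_j)}\big)$ with $A=CL^2$, where the smooth function $\chi$ falls from one to zero on $[1/2,1]$. Then $1\{x\le y\}\le F\le1\{x\le y+1/L\}$. Differentiation gives
$$\sum_{j,k}|F_{jk}|\le CL^3,\qquad|F_{jkl}|\le CL^5\pi_{jkl},\qquad\sum_{j,k,l}\pi_{jkl}\le C.$$
Each $\pi_{jkl}$ is a sum of products of Kronecker symbols and the normalized weights $e^{A(x_j-y_j)}$. It changes by a bounded factor when $x$ moves by $1/A$ in maximum norm.

Write $G=\sum G_t$ with independent $G_t\sim N(0,\Sigma/n)$, independent of the data. Expand $F(B_t+X_t)-F(B_t+G_t)$ around $B_t=\sum_{i<t}X_i+\sum_{i>t}G_i$, and sum over $t$. The linear terms have mean zero. Since $\mathbb E_{t-1}|X_{tj}X_{tk}X_{tl}|\le Cn^{-1-c}$ and $\mathbb E|G_t|_\infty^3\lesssim n^{-3/2}$, the cubic terms contribute $o(1)$.

There remains $(2n)^{-1}\sum_t\mathbb E\langle\nabla^2F(B_t),\Sigma_t-\Sigma\rangle$. Within each block, replace $B_t$ by its first value. By Freedman's inequality and Gaussian tails, the expected displacement is $\lesssim n^{-1/4}+n^{-c}$, so the total error is $o(1)$. What is left is at most $CL^3L^{-4}$. ∎

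We apply Lemma 7 to polynomially many unit linear combinations of at most $r$ values of $Z$, together with $\pm\tilde h$. The regular score is first truncated at $|x_t|\le L$ and recentred, which has a negligible effect. For $k$ consecutive terms of a bounded, centred, geometrically strongly mixing sequence, Merlevède, Peligrad and Rio (2009, Theorem 1) prove
$$P\Big(\Big|\sum X_t\Big|>x\Big)\le2\exp\{-cx^2/(k+x\log k\log\log k)\}.$$
With Lemma 6(a), this shows that the block averages are within $n^{-c}$ of $\mathbb E\Psi_t$ for $Z$, of $V$ for $\tilde h$, and of zero for the cross terms.

**Lemma 8.** *Let $(G_a)$ be a finite centred Gaussian family with unit variances and $\mathbb E\max G_a\le CL^{1/4}$. Let $\min_av_a=0$, and put*
$$\pi(x)=P\big\{G_a>\sqrt{2(x+v_a)}\text{ for some }a\big\}.$$
*Then $\pi(x+t)/\pi(x)\to e^{-t}$, uniformly in the family, in $(v_a)$, in $x\ge cL$ and in $0\le t\le1$.*

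**Proof.** Ehrhard's (1983) inequality implies that $y\mapsto\Phi^{-1}P(G\le y)$ is concave. This map is also nondecreasing, so $F=\Phi^{-1}(1-\pi)$ is concave. Gaussian concentration, and a coordinate with $v_a=0$, give
$$\sqrt{2x}-CL^{1/4}\le F(x)\le\sqrt{2x}.$$
Comparing with the chords from $x$ to $(1\pm L^{-1/8})x$ gives $F'(x)=(1+o(1))/\sqrt{2x}$. By Mills' ratio, $-(\log\pi)'=(1+o(1))FF'\to1$. ∎

## Appendix B. Proof of Theorem 1

For $K=K_0$, Lemma 1 places the maximizer at $|u|\lesssim1$. Then (A.2) gives $\hat\ell_{K_0}=O_P(1)$ and $\sqrt n(\hat\theta_{K_0}-\theta_0)=\tilde h+o_P(1)$. Now let $K=K_0+r$ and $\Lambda=\kappa_rL$.

*Upper bound.* Starting from $m=1$, iterate the map $m\mapsto m'$ of Lemma 4 to obtain $K+1$ disjoint intervals $(L^{-m'},L^{-m})$. One of them contains no fitted standard deviation. Lemmas 3–5 then give $\hat\ell_K\le\Lambda+C\log L$.

*Lower bound.* Take $\sigma=s$ and $r$ disjoint closed intervals in $[M/2,M]$. In each, place a grid for $\mu$ with spacing $sL^{C_0}$. Place a grid for $h$ in $[0,1]^d$ with spacing $\sqrt nsL^{C_0}$, using only $h=0$ if $\gamma\le1/2$. For large $C_0$, Lemma 6(b) gives $\mathbb E\Psi_t\le L^{-4}$ between distinct grid points.

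Put $e_1=(\kappa_1/\kappa_r)^{1/2}$ and $e_i=(\gamma/\kappa_r)^{1/2}$ for $i\ge2$, so that $\sum e_i^2=1$. Consider independent standard normal variables $G(h,\mu)$ on the grid. First maximize over $(h,\mu_1)$, with $\mu_1$ in the first interval; there are at least $n^{\kappa_1}L^{-C}$ choices. At that $h$, maximize over each remaining $\mu_i$ in its own interval; there are at least $n^\gamma L^{-C}$ choices. This gives
$$\max\sum_ie_iG(h,\mu_i)\ge\sqrt{2\Lambda}-C\log L/\sqrt L .$$
By Lemma 7 the same bound holds for $Z$. The candidate with $\zeta=\zeta_0$ and $\lambda_i=e_i\sqrt{2\Lambda}$ then has $\ell_n\ge\Lambda-C\log L$, by Lemma 6(c).

Taking $h=0$ in both bounds proves the last assertion. ∎

Compare the lower bound with Lemmas 3–5. The maximizer must be a candidate with exactly $r$ spikes, and these satisfy (A.7). Lemmas 5 and 6(c) then show that $\hat h=\sqrt n(\hat\theta_K-\theta_0)$ satisfies $|\hat h|^2=O_P(\log L)$. These facts are used below.

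## Appendix C. Proof of Theorem 2

(a) Keep the fitted spikes, and replace the fitted $(\theta,\zeta)$ by the $K_0$-component estimate. By Lemma 5, $S_n$ changes by $\lesssim n^{\gamma-1/2}$, which tends to zero. Optimality and Lemma 6(c) give $Q_{\tilde h}(\hat h)=o_P(1)$.

(b) **Step 1: cells.** Divide the space of $(\mu,h/\sqrt n)$ by a cubic grid of period $sR^4$, and remove corridors of width $sR^3$ around the faces. Averaging over translations gives a deterministic position of the grid for which the $r$ points $(\hat\mu_i,\hat h/\sqrt n)$ avoid the corridors with probability $1-O(1/R)$.

Call the remaining $\mu$-intervals, intersected with $\{1/R\le|\mu|\le M\}$, *strips*. Call the remaining $h$-cubes *cubes*, and keep those whose centres satisfy $|h^{(k)}|\le L^{1/5}$. Their sides tend to zero polynomially, because $\gamma>1/2$. There are $\nu=(\sqrt nsR^4)^{-d}$ cubes per unit volume. A *cell* is the product of a cube, a strip and $[s,sR]$.

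Let $W_k$ be the maximum of $\frac12\sum_{i\le r}Z(h,\mu_i,\sigma_i)_+^2$ over $h$ in cube $k$, the $\mu_i$ in distinct strips, and $\sigma_i\in[s,sR]$. Maximize over $\lambda_i$ and $\zeta$ in Lemma 6(c). This shows that the cube $\hat k$ containing $\hat h$ satisfies
$$W_{\hat k}-Q_{\tilde h}(h^{(\hat k)})\ge\max_k\{W_k-Q_{\tilde h}(h^{(k)})\}-o_P(1).\tag{C.1}$$

**Step 2: a Gaussian model.** Discretize the cells by product nets of mesh $n^{-3}$, using translates of one net for all cubes. When positive, $\sqrt{2W_k}$ is the maximum of $\sum e_iZ(h,\mu_i,\sigma_i)$ over the same indices and over nonnegative unit vectors $e$. Discretize $e$ as well. The errors in $W_k$ are $o(1)$.

Between different cells, Lemma 6(b) gives $\mathbb E\Psi_t\le C(L/R)^c+1/n\le L^{-4}$. Within a cell, translating $h$ and $h'$ to another cube changes $m_t-m_t'$ by $O(sR^4L/\sqrt n)$, and hence changes $\Psi_t$ by $O(n^{-c})$.

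Lemma 7 therefore lets us replace $Z$ by a Gaussian family $G$ that is independent across cells and independent of the limit of $\tilde h$. Each cell is given the covariance $\mathbb E\Psi_t$ of the corresponding cell of one reference cube. This is a Gram kernel with unit diagonal. In the Gaussian model the $W_k$ are i.i.d. copies of a variable $W$.

In the coordinates $(\mu,h/\sqrt n,\sigma)/s$, a cell has diameter $O(R^4)$, and the canonical metric is at most $C$ times the Euclidean one. Dudley's entropy bound gives $\mathbb E\max_{\rm cell}G\le C\sqrt{\log R}=CL^{1/4}$.

**Step 3: the tail of $W$.** Put $\Gamma=L^{4/5}$. We claim that
$$\frac{P(W>x+t)}{P(W>x)}\to e^{-t}\quad\text{uniformly for }|x-\Lambda|\le\Gamma/2,\ 0\le t\le1.\tag{C.2}$$
Work in one cube. Let $T_j(h)$ be the maximum of $G_+^2/2$ over $(\mu,\sigma)$ in strip $j$, and let $T_j=\max_hT_j(h)$. The number of strips is of order $n^\gamma R^{-4}$. For fixed $l$ and $0\le x\le CL$, Gaussian concentration and a union bound give
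$$P\Big(\text{some $l$ strips have }\sum T_j>x\Big)\le\exp(l\gamma L-x+CL^{3/4}).\tag{C.3}$$
For a lower bound, fix $h$, take one point in each strip, and split the strips into $r$ groups of comparable size. Require a value above $\sqrt{2x/r}$ in each group. For $|x-\Lambda|\le\Gamma$ we have $x/r>\gamma L$, and so
$$P(W>x)\ge\exp(r\gamma L-x-CL^{3/4}).\tag{C.4}$$

Fix $x$ as in (C.2). By (C.3) and (C.4), we may discard an event of probability $o(P(W>x))$ and assume two things. Every $r$ strips have $\sum T_j\le\Lambda+\Gamma$, and every $r+1$ strips have $\sum T_j\le\Lambda+\gamma L+\Gamma$.

Let $A_j(h)$ be the largest sum of $r-1$ values $T_i(h)$ with $i\ne j$, and put $A_j=\max_hA_j(h)$. If $r$ strips attain a sum above $x$ at a common $h$, then:

- every other strip has $T_i\le\gamma L+2\Gamma$;
- each of the $r$ strips satisfies $|T_j-(\Lambda-A_j)|\le\Gamma$;
- at least one of them has $T_j>\Lambda/r-\Gamma$.

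The interval $[\gamma L+4\Gamma,\Lambda/r-\Gamma]$ has length of order $L$. It contains the centres of at least $cL^{1/5}$ disjoint windows $[y-\Gamma,y+\Gamma]$. On the retained part of $\{W>x\}$, at most $r$ windows contain any $T_j$. Hence there is a deterministic $y$ whose window is empty on $\{W>x\}$, apart from an event of probability $o(P(W>x))$. Discard that event too.

Let $W^{(j)}$ be $W$ computed without strip $j$, and define
$$E_j=\{W^{(j)}\le x,\ \ \Lambda-A_j>y,\ \ T_i\le y\text{ for all }i<j\}.$$
This event does not depend on strip $j$. On $\{W>x\}$, at most $r$ of the $E_j$ occur, because $W^{(j)}\le x$ forces $j$ into the maximizing tuple. On the retained part exactly one occurs: by the three properties above, it is the one for the first $j$ with $T_j>y$. Thus
$$P(W>x+t)=\sum_jP(E_j,\,W>x+t)+o(P(W>x)).$$
Condition on all strips but $j$. On $E_j$, the event $W>x+t$ says that $G(h,\mu,\sigma)>\{2(x+t-A_j(h))\}^{1/2}$ somewhere in strip $j$, and $x-A_j\ge\gamma L$. Lemma 8, with offsets $A_j-A_j(h)$, shows that each summand is $e^{-t}(1+o(1))$ times its value at $t=0$. This proves (C.2).

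**Step 4: the maximizer.** Define $\Lambda^*$ by $\nu P(W>\Lambda^*)=1$. Since $\log\nu=\Lambda-r\gamma L+O(\sqrt L)$, (C.3) and (C.4) give $\Lambda^*=\Lambda+O(L^{3/4})$. By (C.2), $\nu P(W>\Lambda^*+x)\to e^{-x}$ locally uniformly, and this quantity is at most $Ce^{-x/2}$ for $0\le x\le\Gamma/4$.

For a set $B\subset\mathbb R^d$ and $g\in\mathbb R^d$, put
$$F_B(g)=\max_{h^{(k)}\in B}\{W_k-\Lambda^*-Q_g(h^{(k)})\}.$$
Let $B$ be a box. In the Gaussian model, independence and dominated convergence give the finite-dimensional limits of $(F_B,F_{B^c})$. They are the corresponding maxima over a Poisson process of points $(h,x)$ with intensity $e^{-x}\,dx\,dh$.

Lemma 7 transfers this convergence to the data, jointly with $\tilde h$, whose limit is independent of the Poisson process. Indeed, the relevant events are rectangles, and the slack $1/L$ changes the thresholds for $W_k$ by only $O(L^{-1/2})$. Both functions become convex in $g$ after adding $\frac12g^TV^{-1}g$. The convergence is therefore locally uniform, and we may substitute $g=\tilde h$.

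For fixed $g$, the two limits are independent Gumbel variables with locations $\log\int_Be^{-Q_g}$ and $\log\int_{B^c}e^{-Q_g}$. Ties have probability zero. The first is the larger with probability $\int_Be^{-Q_g}/\int e^{-Q_g}$, which is the $N(g,V)$ measure of $B$. By (C.1), $(\tilde h,\hat h)$ converges to a pair in which $\tilde h\sim N(0,V)$ and $\hat h\mid\tilde h\sim N(\tilde h,V)$. ∎

## Appendix D. Proof of Theorem 3

(a) For $K<K_0$, Lemma 1 gives $\hat\ell_K\le-cn$. For $r\ge1$, Theorem 1 gives
$$\mathrm{BIC}(K_0+r)-\mathrm{BIC}(K_0)=(3r-2\kappa_r)L+O_P(\log L).$$
The coefficient increases strictly with $r$. At $r=1$ it is positive for $\gamma<\gamma^*$ and negative for $\gamma>\gamma^*$.

(b) Let $K>K_0$, and let $\tau_t$ be the total posterior probability of the fitted spikes at time $t$. At the maximizer,
$$cL\le S_n\le\sum_i\lambda_iZ(\hat h,\mu_i,\sigma_i)\lesssim\max_i\lambda_i,$$
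so $nw\ge n^c$. By (A.6), $\max_t\tau_t\le n^{-c}$ and $\sum_t\tau_t=nw(1+o(1))$. Let $\mathcal E_t\le\log K_0$ be the entropy of the classification of $x_t(\hat\theta_K)$ among the components of $f_1$. Then
$$\mathrm{En}_K\ge\sum_t\{\tau_t\log(1/\tau_t)+(1-\tau_t)\mathcal E_t\}\ge cLnw+\sum_t\mathcal E_t.\tag{D.1}$$
It remains to show that $\sum_t\mathcal E_t=\mathrm{En}_{K_0}+O_P(nw)$.

The chain $Y_t$ has a positive $p$-step transition density, and hence a unique invariant law. Symmetry of $f_0$ therefore gives $\mathbb Ez_t=0$. Rescale the residuals as
$$x_t^\circ(\theta)=x_t(\theta)\exp\{(\beta-\beta_0)^T\mathbb Ez_t^2/2\},$$
and rescale the fitted mixtures accordingly. This leaves the posterior probabilities unchanged. Let $\hat\zeta$ and $\tilde\zeta$ be the rescaled parameters of the regular parts of the $K$- and $K_0$-component fits.

At $\theta_0$, the derivative $\partial_\theta x_t^\circ$ has mean zero given $x_t$. Let $F(x,\zeta)$ be smooth with derivatives bounded by polynomials in $|x|$. By mixing and Taylor's formula, $|\partial_\theta\sum_tF(x_t^\circ(\theta),\zeta)|\lesssim\sqrt n$ whenever $|u|\lesssim1$. Hence
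$$\Big|\sum_t\{F(x_t^\circ(\hat\theta_K),\hat\zeta)-F(x_t^\circ(\hat\theta_{K_0}),\hat\zeta)\}\Big|\lesssim1.\tag{D.2}$$
The first-order conditions in $\zeta$ are
$$\sum_t(1-\tau_t)\,\partial_\zeta\log f_{\hat\zeta}(x_t^\circ(\hat\theta_K)-\delta)=0,\qquad\sum_t\partial_\zeta\log f_{\tilde\zeta}(x_t^\circ(\hat\theta_{K_0}))=0,$$
with $\delta=O(w)$. Dropping $\delta$ and $\tau_t$ from the first equation costs $O_P(nw)$, since $\tau_t$ is negligible unless the residual lies in $I$. By (D.2) and nonsingularity of the information, $\hat\zeta-\tilde\zeta=O_P(w)$.

The classification entropy under $f_\zeta$ is also a function $F(x,\zeta)$ of the above kind. So (D.2), together with $\hat\zeta-\tilde\zeta=O_P(w)$ and $\delta=O(w)$, gives $\sum_t\mathcal E_t=\mathrm{En}_{K_0}+O_P(nw)$. By (D.1), $\mathrm{En}_K-\mathrm{En}_{K_0}\ge n^c$. The likelihood gain is only $O_P(L)$, so $\mathrm{ICL}(K)>\mathrm{ICL}(K_0)$. ∎
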